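\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=(\roman*),itemsep=0pt}
\renewcommand{\P}{\mathrm P}
\renewcommand{\d}{\mathrm d}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{On the best possible local power of the Azadkia--Chatterjee\\ conditional independence test}
\author{Claude}
\date{Autonomous unpublished manuscript}
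\maketitle

\begin{abstract}
\citet{SDH24} showed that the conditional randomization test built on Azadkia--Chatterjee's coefficient has trivial power against quadratic mean differentiable alternatives at distance $n^{-1/2}$, when the response is independent of the conditioning variable. We determine by how much this distance can be enlarged. Add to their setting a logarithmic moment condition on the covariates and their density, and a polynomial rate in the quadratic mean expansion. Then, for nondecreasing $a_n=o(n^{1/2})$, some family of alternatives is detected with power tending to one at distance $a_nn^{-1/2}$ if and only if $\sum_n 1/(na_n)<\infty$. In particular, the power at $n^{-1/2}\log n$ is trivial for every such family, outside a set of sample sizes of logarithmic density zero. Yet the test is consistent at $n^{-1/2}(\log n)^{1+\epsilon}$ for a family with continuous and nearly uniform densities, even when all variables are scalar. If the moment condition or the independence is dropped, then for every $a_n\to\infty$ with $a_n=o(n^{1/2})$ some family is detected. The lower bound rests on an entropy inequality for the bias of nearest neighbors that requires no smoothness.
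\end{abstract}

{\bf Keywords:} conditional independence, nearest neighbor graphs, local power analysis, integral test, relative entropy.

\section{Introduction}

Let $Y$ be a random scalar, and let $X\in\R^p$ and $Z\in\R^q$ be random vectors with $p,q\ge1$. Many procedures in graphical modeling and variable selection require a test of
\begin{equation}\label{eq:H0}
H_0:\ Y\text{ is independent of }Z\text{ given }X
\end{equation}
from $n$ independent observations. \citet{AC21}, extending \citet{Ch21}, proposed a coefficient $\xi_n$ that is computed from the ranks of $Y$ and from two nearest neighbor graphs. If $Y$ is not a function of $X$, it converges to a limit that vanishes exactly under \eqref{eq:H0}. When the conditional law of $Y$ given $X$ is known, the conditional randomization test (CRT) of \citet{CFJL18} turns $\xi_n$ into a valid and consistent test.

This test is inefficient. \citet[Theorem~4.1]{SDH24} considered quadratic mean differentiable families $\{q_\Delta\}$ in which $X$ and $Y$ are independent, and proved that the limiting power at $\Delta=\Delta_0n^{-1/2}$ does not exceed the level. Related theorems were obtained by \citet{Bh19} for graph-based two-sample tests, and by \citet{CB20} and \citet{SDH22} for Chatterjee's rank correlation. Such theorems do not say by how much the parametric rate is missed.

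For related tests this has been worked out in smooth models, where the loss is a power of $n$. \citet{ADN24} found the threshold $n^{-1/4}$ for Chatterjee's correlation under several standard alternatives. \citet{Bh20} found the same threshold for the nearest neighbor two-sample test in dimension $d\le8$. He also discovered that for $d\ge9$ a drift linear in the parameter takes over, and that it gives the threshold $n^{-1/2+2/d}$ in favorable directions. Linear drifts also appear with growing numbers of neighbors \citep{Ka25,CGZ26}. For the Azadkia--Chatterjee coefficients, \citet{ACH25} expanded the bias under smoothness conditions, and \citet{GHL26} proved a central limit theorem under fixed alternatives. We know of no earlier result that goes beyond $n^{-1/2}$ without smoothness in the covariates.

In this paper we find how far the theorem of \citet{SDH24} can be improved. Write $\Delta_n=a_nn^{-1/2}$, with $\Delta_n\to0$. The answer has three parts, each valid for all $p,q\ge1$.
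\begin{enumerate}[label=(\alph*)]
\item Assume in addition a logarithmic moment condition on $(X,Z)$ and its density, and a polynomial rate in the quadratic mean expansion. Then each family has a sequence $a_n^\circ$ with $\sum_n1/(na_n^\circ)<\infty$ such that the power is trivial on $|\Delta|\le a_n^\circ n^{-1/2}$. Hence $n^{-1/2}$ can be replaced by $n^{-1/2}\log n$ for most sample sizes.
\item Under these assumptions nothing more is true. For every nondecreasing $a_n$ with $\sum_n1/(na_n)<\infty$, the power at $\Delta_n$ tends to one for some family with continuous densities on the unit cube. The exceptional sample sizes in (a) cannot be avoided.
\item Without the moment condition, or with $X$ and $Y$ dependent, the distance $n^{-1/2}$ cannot be enlarged at all. For every $a_n\to\infty$ the power at $\Delta_n$ tends to one for some family.
\end{enumerate}
Each of our examples is one fixed family, linear in $\Delta$ and with a bounded score. Only $\Delta$ changes with $n$.

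The power is governed by the linear drift, as in \citet{Bh20}. When $X$ and $Y$ are independent, this drift is a multiple of
\[
b_n(g)=\E g(\text{nearest neighbor of }W_1)-\E g(W_1),\qquad W=(X,Z),
\]
for a function $g$ determined by the score. Taylor expansions of $g$ and of the density are not available to us. Our main technical result is that nevertheless $\sum_n|b_n(g)|/n<\infty$ for every square integrable $g$, under the logarithmic moment condition alone. A density can bias nearest neighbors at a given scale only by being nonuniform at that scale, and its entropy limits the total nonuniformity over all scales.

Section~\ref{sec:pre} defines the test and the alternatives, and Section~\ref{sec:nn} states the nearest neighbor inequality. Parts (a) and (b) are in Section~\ref{sec:reg}, and part (c) is in Section~\ref{sec:irr}. Section~\ref{sec:con} concludes. The lower bound is proved in Section~\ref{sec:proof}, and the constructions are verified in the appendix.

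\smallskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\ball(u,r)$ for the closed ball in $\R^d$, $V(r)$ for its volume, and $a\wedge b=\min(a,b)$. The first coordinate of a vector $z$ is $z_{[1]}$. The norm of $L^s(\mu)$ is $\|\cdot\|_s$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. A set $\mathcal N$ of positive integers has logarithmic density zero if $\sum_{n\in\mathcal N,\,n\le L}1/n=o(\log L)$.

\section{The test and the local alternatives}\label{sec:pre}

\subsection{CRT based on the Azadkia--Chatterjee coefficient}

Put $d=p+q$ and $W=(X,Z)$, and let $(W_i,Y_i)$, $i\le n$, be independent copies of $(W,Y)$. All laws below have Lebesgue densities, so ties have probability zero. Let $R_i$ be the rank of $Y_i$. Let $M(i)$ and $N(i)$ be the indices of the nearest neighbors of $W_i$ and of $X_i$, respectively. The coefficient of \citet{AC21} is $\xi_n=A_n/\Gamma_n$, where
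\[
A_n=\frac1{n^2}\sum_{i=1}^n\{R_i\wedge R_{M(i)}-R_i\wedge R_{N(i)}\},\qquad
\Gamma_n=\frac1{n^2}\sum_{i=1}^n\{R_i-R_i\wedge R_{N(i)}\}.
\]
For $b=1,\dots,B$, the CRT keeps the $W_i$, draws each response anew from the true conditional law of $Y$ given $X=X_i$, and computes the coefficient $\xi_n^{(b)}$ of the new data. It rejects when
\[
p_{\rm CRT}=\frac{1+\sum_{b=1}^B\ind(\xi_n^{(b)}\ge\xi_n)}{1+B}\le\alpha .
\]
Throughout, $\alpha\in(0,1)$ is fixed and $B=B_n\to\infty$.

\subsection{Local alternatives}

Let $\{q_\Delta(w,y):|\Delta|<\Delta^*\}$ be a family of densities for $(W,Y)$, and let $\pi_n(\Delta)$ be the probability that the CRT rejects under $q_\Delta$. We write $f$ and $\mu$ for the density and law of $W$ under $q_0$.

\begin{assumption}\label{a:1}\mbox{}
\begin{enumerate}
\item Under $q_0$, $Y$ is independent of $Z$ given $X$.
\item The law of $(X,Y)$ does not depend on $\Delta$.
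\item $X$ and $Y$ are independent.
\item There is a score $\dot\ell$ such that, as $\Delta\to0$,
\begin{equation}\label{eq:qmd}
\int\Big(\sqrt{q_\Delta}-\sqrt{q_0}-\tfrac12\Delta\dot\ell\sqrt{q_0}\Big)^2=o(\Delta^2).
\end{equation}
Moreover $\E_0(\dot\ell\mid W)=0$, and $0<\E_0|\dot\ell|^{4+\epsilon}<\infty$ for some $\epsilon>0$.
\end{enumerate}
\end{assumption}

These conditions are taken from Assumption~4.1 of \citet{SDH24}. Parts (i) and (iii) together say that $Y$ is independent of $W$ under $q_0$. The law of $Y$ is fixed and $\xi_n$ uses only its ranks, so we may and do take $Y$ uniform on $[0,1]$. The lower bound needs two further conditions.

\begin{assumption}\label{a:2}\mbox{}
\begin{enumerate}
\item $\Lambda^2:=\int\log^2\{3+f(w)+\|w\|\}\,\mu(\d w)<\infty$.
\item The left side of \eqref{eq:qmd} is $O(|\Delta|^{2+\gamma})$ for some $\gamma>0$.
\end{enumerate}
\end{assumption}

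Part (i) holds, for instance, if $f$ is bounded and $W$ has a finite moment of some positive order. Part (ii) concerns only the dependence on $\Delta$, and we use it to work beyond the contiguous range. Neither part requires $f$ or $\dot\ell$ to be continuous.

\begin{example}[Farlie-type alternatives]\label{ex:far}
Let $\theta$ and $h$ be bounded functions with $|\theta|\le1/2$, $\E\theta(X)=0$, $\E\{h(W)\mid X\}=0$ and $\E h(W)^2>0$, where $W\sim f$. For $y\in[0,1]$ and small $|\Delta|$, put
\begin{equation}\label{eq:far}
q_\Delta(w,y)=f(w)\big[1+\{\theta(x)+\Delta h(w)\}(2y-1)\big].
\end{equation}
Then $q_\Delta=q_0(1+\Delta\dot\ell)$ with $\dot\ell$ bounded. Assumption~\ref{a:1}(i), (ii), (iv) and Assumption~\ref{a:2}(ii) hold. If $\theta=0$, then so does Assumption~\ref{a:1}(iii), and the family satisfies Assumption~4.1 of \citet{SDH24} in full. All families constructed below have the form \eqref{eq:far}.
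\end{example}

\section{Nearest neighbor bias without smoothness}\label{sec:nn}

In this section $W$ is any random vector in $\R^d$, $d\ge1$, with density $f$ and law $\mu$. For $n\ge2$ and $g\in L^1(\mu)$, define
\[
b_n(g)=\E g(W_{M(1)})-\E g(W_1).
\]

\begin{theorem}[Summability of the bias]\label{thm:nn}
There is a constant $C_d$, depending only on $d$, such that under Assumption~\ref{a:2}(i), for all $g\in L^2(\mu)$,
\[
\sum_{n=2}^\infty\frac{|b_n(g)|}{n}\le C_d\,\Lambda\,\|g\|_2 .
\]
\end{theorem}

\begin{remark}
The theorem depends on cancellation. Nearest neighbor errors are known to admit no rate of convergence without smoothness; see \citet[Chapter~7]{DGL96}. In fact, the proof of Theorem~\ref{thm:irr}(ii) gives continuous $f$ and $g$ on the unit cube for which $\E\{g(W_{M(1)})-g(W_1)\}^2$ tends to zero as slowly as one likes.
\end{remark}

The next result shows that the weight $1/n$ cannot be improved. Call a function $v:[0,\infty)\to(0,\infty)$ \emph{admissible} if it is integrable and locally Lipschitz, $\inf_s(1+s)^2v(s)>0$, and $v'(s)/v(s)\to0$ as $s\to\infty$ through points of differentiability.

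\begin{proposition}\label{prop:slab}
Let $d\ge2$, let $v$ be admissible, and let $\epsilon\in(0,1/2]$. There is a continuous $\phi:[0,1]\to[-\epsilon,\epsilon]$ with $\int\phi=0$ and the following property. If $w_*$ is one coordinate of $w$, $f(w)=1+\phi(w_*)$ on $[0,1]^d$, and $h(w)=\phi(w_*)/f(w)$, then
\[
\frac{b_n(h)}{v(d^{-1}\log n)}\longrightarrow c_d,
\]
where $c_d\ge1/(2d)$ is a constant depending only on $d$.
\end{proposition}

We record some standard facts for later use. Put $m(u,r)=\mu\{\ball(u,r)\}$ and $\kappa_n(t)=(n-1)(1-t)^{n-2}$. For each $u$, the variable $m(u,\|u-W\|)$ is uniform on $[0,1]$. The law of $(W_1,W_{M(1)})$ is
\begin{equation}\label{eq:law}
\kappa_n\{m(u,\|u-w\|)\}\,\mu(\d u)\,\mu(\d w).
\end{equation}
The following lemma comes from the cone argument of \citet{St77}; see \citet[Lemma~11.1 and Corollary~11.1]{DGL96}.

\begin{lemma}[Cone bounds]\label{lem:cone}
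There is a constant $\mathfrak C_d$ with the following properties.
\begin{enumerate}
\item Almost surely, each sample point is among the $k$ nearest neighbors of at most $k\mathfrak C_d$ others.
\item For all $w\in\R^d$ and $t>0$, $\mu\{u:m(u,\|u-w\|)\le t\}\le\mathfrak C_dt$.
\end{enumerate}
\end{lemma}

By (i) and exchangeability, $|b_n(g)|\le(\mathfrak C_d+1)\|g\|_1$. Since $\|W_{M(1)}-W_1\|\to0$ in probability, approximation by bounded continuous functions gives $b_n(g)\to0$ for all $g\in L^1(\mu)$.

\section{Power analysis: The logarithmic barrier}\label{sec:reg}

Our first result on power is a lower bound that holds for every family.

\begin{theorem}[Lower bound]\label{thm:low}
Let the family $\{q_\Delta\}$ satisfy Assumptions~\ref{a:1} and~\ref{a:2}. Then there is a positive sequence $a_n^\circ\to\infty$, depending on the family, such that
\[
\sum_{n}\frac1{na_n^\circ}<\infty
\qquad\text{and}\qquad
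\limsup_{n\to\infty}\ \sup_{|\Delta|\le a_n^\circ n^{-1/2}}\pi_n(\Delta)\le\alpha .
\]
\end{theorem}

The bound is attained by families of the form
\begin{equation}\label{eq:ex1}
q_\Delta(x,z,y)=1+\phi(z_{[1]})\{1+\Delta(2y-1)\}\quad\text{on }[0,1]^{d+1},\qquad|\Delta|<1/2,
\end{equation}
where $\phi\ne0$ is continuous, $|\phi|\le1/2$ and $\int\phi=0$. They satisfy Assumptions~\ref{a:1} and~\ref{a:2}.

\begin{theorem}[Sharpness]\label{thm:up}
Let $a_n>0$ satisfy $\Delta_n=a_nn^{-1/2}\to0$, and let $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item If $a_n$ is nondecreasing and $\sum_n1/(na_n)<\infty$, then there is a family \eqref{eq:ex1} with $|\phi|\le\epsilon$ and $\pi_n(\Delta_n)\to1$.
\item If $a_n\to\infty$, then there is a family \eqref{eq:ex1} with $|\phi|\le\epsilon$ and $\limsup_n\pi_n(\Delta_n)=1$.
\end{enumerate}
\end{theorem}

Together the two theorems give an exact criterion.

\begin{corollary}[Integral test]\label{cor}\mbox{}
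\begin{enumerate}
\item Let $a_n>0$ be nondecreasing with $a_nn^{-1/2}\to0$. A family satisfying Assumptions~\ref{a:1} and~\ref{a:2} with $\pi_n(a_nn^{-1/2})\to1$ exists if and only if $\sum_n1/(na_n)<\infty$. If the sum diverges, every such family has $\liminf_n\pi_n(a_nn^{-1/2})\le\alpha$.
\item For every such family and every $\Delta_0$, there is a set $\mathcal N$ of logarithmic density zero with
\[
\limsup_{n\to\infty,\ n\notin\mathcal N}\pi_n(\Delta_0n^{-1/2}\log n)\le\alpha .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\sum_n1/(na_n)=\infty$, then $a_n\le a_n^\circ$ infinitely often. With Theorem~\ref{thm:up}(i), this proves (i). For (ii), let $\mathcal N=\{n\ge2:a_n^\circ<|\Delta_0|\log n\}$. Then $\sum_{n\in\mathcal N}1/(n\log n)<\infty$, and Kronecker's lemma shows that $\mathcal N$ has logarithmic density zero.
\end{proof}

\begin{remark}
For example, $a_n=\log n\,(\log\log n)^s$ can be attained if and only if $s>1$. Theorem~\ref{thm:up}(ii) shows that the set $\mathcal N$ cannot be removed, even if $\log n$ is replaced by any slower sequence tending to infinity.
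\end{remark}

\begin{remark}
For \eqref{eq:far} with $\theta=0$, the population limit of $\xi_n$ is $\Delta^2\E h(W)^2/5$. In Theorem~\ref{thm:up}(i) this can be of order $n^{-1}(\log n)^{2+\epsilon}$, far below the standard deviation $n^{-1/2}$ of $\xi_n$. The power then comes from the bias of $\xi_n$, whose leading term changes sign with $\Delta$. Our examples limit what a general inefficiency theorem can assert. They are not a reason to expect good power in practice.
\end{remark}

\section{Power analysis: Heavy tails and dependence}\label{sec:irr}

The barrier of Section~\ref{sec:reg} disappears if we remove either Assumption~\ref{a:2}(i) or Assumption~\ref{a:1}(iii).

\begin{theorem}[No barrier]\label{thm:irr}
Let $a_n\to\infty$, arbitrarily slowly, with $\Delta_n=a_nn^{-1/2}\to0$.
\begin{enumerate}
\item There is a family \eqref{eq:far} with $\theta=0$ for which $\pi_n(\Delta_n)\to1$. Its densities have bounded derivatives of all orders on $\R^d\times[0,1]$, and it satisfies Assumptions~\ref{a:1} and~\ref{a:2}(ii).
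\item There is a continuous $\phi:[0,1]\to[-1/2,1/2]$ with $\int\phi=0$ such that $\pi_n(\Delta_n)\to1$ for the family
\begin{equation}\label{eq:ex3}
q_\Delta=\{1+\phi(x_{[1]})(2y-1)\}\{1+\phi(x_{[1]})(2z_{[1]}-1)\}+\Delta(2y-1)(2z_{[1]}-1)
\end{equation}
on $[0,1]^{d+1}$, $|\Delta|<1/8$. This family satisfies Assumptions~\ref{a:1} and~\ref{a:2}, except that $X$ and $Y$ are dependent.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), Theorem~4.1(i) of \citet{SDH24} is best possible under its own hypotheses. The covariates in our example have extremely heavy tails and lie in three narrow cones. Far from the origin, an observation in an outer cone typically finds its nearest neighbor in its own cone or the middle one, but not in the opposite cone. The middle cone therefore attracts more than its share of edges at all large sample sizes.
\end{remark}

\begin{remark}
\citet[Section~6]{SDH24} conjectured that the inefficiency persists when $X$ and $Y$ are dependent. Part (ii) does not contradict this statement about the distance $n^{-1/2}$. It shows that the conjecture cannot hold at any larger order of distance, even for continuous positive densities on the cube.
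\end{remark}

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{a:1} and~\ref{a:2}, the smallest factor by which the Azadkia--Chatterjee test can miss the parametric rate is described by the convergence of $\sum_n1/(na_n)$. With heavy tails, or with dependent $X$ and $Y$, the factor can diverge arbitrarily slowly. A polynomial loss, as found for related tests in smooth models, therefore does not follow from regularity in the parameter.

We have not tried to find the weakest moment condition in Theorem~\ref{thm:nn}. It would also be of interest to know whether a similar inequality holds for other geometric graphs, such as the minimum spanning tree, where no formula as simple as \eqref{eq:law} is available.

\section{Proofs of Theorems~\ref{thm:nn} and~\ref{thm:low}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:nn}}

In this subsection all constants depend only on $d$. We use three classical devices: the stopping cubes of \citet{CZ52}, averaging over dyadic grids as in \citet{NTV03}, and the control of squared local oscillations by entropy, which is familiar from the theory of weights \citep{FKP91}.

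Let $\lambda$ be Lebesgue measure on $[0,1)^d$. For probability measures $\beta,\beta'$ on $[0,1)^d$, put
\[
H_i^2(\beta,\beta')=\sum_R\big\{\beta(R)^{1/2}-\beta'(R)^{1/2}\big\}^2,\qquad
D_i(\beta\|\beta')=\sum_R\beta(R)\log\frac{\beta(R)}{\beta'(R)},
\]
where $R$ runs over the dyadic cubes of depth $i$, that is, of side $2^{-i}$. Then $H_i^2\le D_i\le D$, where $D$ is the Kullback--Leibler divergence. We measure nonuniformity by
\[
\delta(\beta)^2=\sum_{i\ge1}2^{-i/4}H_i^2(\beta,\lambda).
\]
Call a function \emph{elementary} if it is a sum of at most four terms $\chi\ind_K$, where $K$ is a convex Borel set and $\chi$ is $1$-Lipschitz with $|\chi|\le1$.

\begin{lemma}\label{lem:bil}
Let $\beta,\beta'$ be absolutely continuous probability measures on $[0,1)^d$.
\begin{enumerate}
\item If $k$ is elementary, then $|\int k\,\d(\beta-\lambda)|\le C\delta(\beta)$.
\item If $k(u,w)$ is measurable, and elementary in each variable when the other is fixed, then
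\[
\Big|\iint k(u,w)\,(\beta-\lambda)(\d u)\,(\beta'-\lambda)(\d w)\Big|\le C\delta(\beta)\delta(\beta').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct signed measures $\sigma_i$ with $\beta-\lambda=\sum_{i\ge1}\sigma_i$ in total variation, such that for all elementary $k$,
\begin{equation}\label{eq:sig}
\|\sigma_i\|_{\rm TV}\le CH_i(\beta,\lambda),\qquad\Big|\int k\,\d\sigma_i\Big|\le C2^{-i/2}H_i(\beta,\lambda).
\end{equation}
Let $h$ be the density of $\beta$, and let $h_i$ be its average over the cubes of depth $i$. Call a maximal dyadic cube on which the average exceeds $2$ \emph{stopped}. Let $\tilde h_i$ equal $h$ on the stopped cubes of depth at most $i$, and $h_i$ elsewhere. Then $\tilde h_0=1$, and $\tilde h_i\to h$ in $L^1(\lambda)$ because $|\tilde h_i-h|\le|h_i-h|$. Let $\sigma_i$ have density $\tilde h_i-\tilde h_{i-1}$.

This measure is carried by the cubes $R$ of depth $i-1$ that lie in no stopped cube, and $\sigma_i(R)=0$ for each of them. On such a cube $h_i\le2^{d+1}$, and on its stopped children $h_i\le2(h_i-1)$. Hence
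\[
|\sigma_i|(R)\le\int_R|h_i-h_{i-1}|+2\int_{R\cap\{h_i>2\}}h_i\le6\int_R|h_i-1|\le C\int_R|h_i^{1/2}-1| .
\]
By Cauchy--Schwarz, $|\sigma_i|(U)\le C\lambda(U)^{1/2}H_i(\beta,\lambda)$ for every union $U$ of cubes of depth $i-1$. This gives the first bound in \eqref{eq:sig}. The cubes of depth $i-1$ on which the indicator of a given convex set is not constant have total volume at most $C2^{-i}$. On all other cubes, $\chi\ind_K$ oscillates by at most $C2^{-i}$. Since $\sigma_i(R)=0$, the second bound follows.

Claim (i) is now immediate, as $\sum_i2^{-i/4}H_i(\beta,\lambda)\le C\delta(\beta)$. For (ii), decompose $\beta'-\lambda=\sum_j\sigma_j'$ in the same way. Integrating first against the measure with the larger index gives
\[
\Big|\iint k\,\d\sigma_i\,\d\sigma_j'\Big|\le C2^{-\max(i,j)/2}H_i(\beta,\lambda)H_j(\beta',\lambda).
\]
Use $\max(i,j)/2\ge(i+j)/4$ and sum over $i$ and $j$.
\end{proof}

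\begin{proof}[Proof of Theorem~\ref{thm:nn}]
We write the sum as one double integral, treat distant pairs of points directly, and split the remaining pairs among cubes. The contribution of a cube is quadratic in its nonuniformity, and these squares are summed by the chain rule for entropy.

\smallskip{\bf Step I: Reductions.}
The functional $b_n$ is linear and vanishes on constants. We may take $g\ge0$ with $\|g\|_2\le1$, and then replace $g$ by $(1+g)/(1+\int g\,\d\mu)$. So it suffices to bound the sum by $C\Lambda$ when $g>0$, $\int g\,\d\mu=1$ and $\|g\|_2\le2$. Let $\d\nu=g\,\d\mu$. By Jensen's inequality, $D(\nu\|\mu)\le\log4$. Note also that $\Lambda\ge1$.

Fix $L\ge2$ and put $\Psi(t)=\sum_{n=2}^L\mathrm{sign}\{b_n(g)\}\kappa_n(t)/n$. This is a polynomial in $1-t$ with coefficients in $[-1,1]$, so
\begin{equation}\label{eq:Psi}
|\Psi^{(j)}(t)|\le j!\,t^{-j-1},\qquad0<t\le1,\quad j=0,1,2 .
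\end{equation}
Writing $r=\|u-w\|$ from now on, we get from \eqref{eq:law} that
\begin{equation}\label{eq:one}
\sum_{n=2}^L\frac{|b_n(g)|}n=\iint\Psi\{m(u,r)\}\{g(w)-g(u)\}\,\mu(\d u)\mu(\d w).
\end{equation}

Let $\mathcal P$ be a grid of cubes whose common side lies in $[1/(8\sqrt d),2]$, and let $\mathcal P(w)$ be the cube containing $w$. The variable $U=\mu\{\mathcal P(W)\}^{-1}(1+\|W\|)^{-d-1}$ has mean at most $\sum_{R\in\mathcal P}\sup_{w\in R}(1+\|w\|)^{-d-1}\le C$. Since $(\log^+U)^2\le U$,
\begin{equation}\label{eq:log}
\big\|\log\mu\{\mathcal P(\cdot)\}\big\|_2\le C\Lambda .
\end{equation}

\smallskip{\bf Step II: Distant pairs.}
Put $m_0(u)=m(u,1/8)$. By \eqref{eq:log} with side $1/(8\sqrt d)$, we have $\|\log m_0\|_2\le C\Lambda$. We claim that
\begin{equation}\label{eq:farpairs}
\iint_{r>1/8}\frac{g(u)+g(w)}{m(u,r)}\,\mu(\d u)\mu(\d w)\le C\Lambda .
\end{equation}
Since $m(u,\|u-W\|)$ is uniform, the part with $g(u)$ is at most $\int g\log(1/m_0)\,\d\mu\le C\Lambda$. The part with $g(w)$ is at most $\int g\sum_{k\ge0}J_k\,\d\mu$, where
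\[
J_k(w)=2^{k+1}\mu\{u:m_0(u)\le2^{-k},\ m(u,\|u-w\|)\le2^{-k}\}.
\]
Lemma~\ref{lem:cone}(ii) gives $J_k\le C$, and Fubini's theorem gives $\int J_k\,\d\mu=2\mu(m_0\le2^{-k})$. Thus
\[
\Big\|\sum_kJ_k\Big\|_2^2\le2\sum_k\sum_{j\le k}\int J_jJ_k\,\d\mu\le C\sum_k(k+1)\,\mu(m_0\le2^{-k})\le C\Lambda^2,
\]
and \eqref{eq:farpairs} follows by Cauchy--Schwarz.

\smallskip{\bf Step III: Localization.}
Choose Lipschitz functions $\eta,\zeta\ge0$, supported in $[3/8,5/8]^d$ and $[1/16,1/8]$ respectively, with $\int\eta=1$ and $\int\zeta(s)\,\d s/s=1$. Put
\[
\Phi(u,w)=\eta\{(u+w)/2\}\,\zeta(\|u-w\|).
\]
This function is symmetric. On its support, both $\ball(u,r)$ and $\ball(w,r)$ lie in $(0,1)^d$. For a cube $Q=a+l[0,1)^d$, let $\Phi_Q(u,w)=\Phi\{(u-a)/l,(w-a)/l\}$, and let $T_Q$ be the integral in \eqref{eq:one} with the extra factor $\Phi_Q$.

For $l\in[1,2)$ and $\vartheta\in[0,1)^d$, let $\mathcal D(l,\vartheta)$ consist of the \emph{top cubes} $l(\vartheta+k+[0,1)^d)$, $k\in\mathbb Z^d$, and all their dyadic descendants. Then
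\[
\int_1^2\frac{\d l}l\int_{[0,1)^d}\d\vartheta\sum_{Q\in\mathcal D(l,\vartheta)}\Phi_Q(u,w)
=\int_0^2\int_{\R^d}\Phi_{a+l[0,1)^d}(u,w)\frac{\d a\,\d l}{l^{d+1}}=\int_{r/2}^\infty\zeta(s)\frac{\d s}s .
\]
The right side lies in $[0,1]$, and it equals one for $r\le1/8$. By \eqref{eq:Psi} and \eqref{eq:farpairs}, it remains to prove for each $\mathcal D=\mathcal D(l,\vartheta)$ that
\begin{equation}\label{eq:goal}
\sum_{Q\in\mathcal D}|T_Q|\le C\Lambda .
\end{equation}

\smallskip{\bf Step IV: One cube.}
Cubes with $\mu(Q)=0$ contribute nothing. For the others, let $\mu_Q$ and $\nu_Q$ be the conditional laws of $\mu$ and $\nu$ on $Q$, rescaled to $[0,1)^d$. Fix $i_0$ with $2^{-i_0}\sqrt d<1/16$. We show that
\begin{equation}\label{eq:cube}
|T_Q|\le C\nu(Q)\big\{\delta(\mu_Q)^2+\delta(\nu_Q)^2+D_{i_0}(\nu_Q\|\mu_Q)\big\}.
\end{equation}
The function $\Psi_Q(t)=\mu(Q)\Psi\{\mu(Q)t\}$ again satisfies \eqref{eq:Psi}. Exchanging $u$ and $w$ in the term with $g(u)$ gives $T_Q=\nu(Q)\tau$, where
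\[
\tau=\iint\Phi(u,w)\big[\Psi_Q\{\mu_Q(\ball(u,r))\}-\Psi_Q\{\mu_Q(\ball(w,r))\}\big]\mu_Q(\d u)\,\nu_Q(\d w).
\]

We begin with a crude bound. Let $R(u)$ be the cube of depth $i_0$ containing $u$. On the support of $\Phi$, we have $R(u)\subset\ball(u,r)$ and $R(w)\subset\ball(w,r)$. For fixed $w$ and $u\sim\mu_Q$, the variable $\mu_Q(\ball(w,r))$ is uniform. Hence
\[
|\tau|\le C\int\frac{\mu_Q(\d u)}{\mu_Q\{R(u)\}}+C\int\log\frac1{\mu_Q\{R(w)\}}\,\nu_Q(\d w)\le C\{1+D_{i_0}(\nu_Q\|\mu_Q)\}.
\]
Here the first integral is at most $2^{di_0}$, and the second is $D_{i_0}(\nu_Q\|\mu_Q)$ plus the entropy of a law on $2^{di_0}$ points. This proves \eqref{eq:cube} when $\delta(\mu_Q)\ge c_0$, for any fixed $c_0>0$.

Suppose now that $\delta(\mu_Q)<c_0$, and put $\sigma=\mu_Q-\lambda$. On the support of $\Phi$, the two balls have the same Lebesgue measure $V(r)\ge V(1/16)$. By Lemma~\ref{lem:bil}(i), their $\sigma$-measures are at most $C\delta(\mu_Q)$ in absolute value, which is less than $V(1/16)/2$ if $c_0$ is small. Expanding $\Psi_Q$ at $V(r)$ and using \eqref{eq:Psi}, we obtain
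\[
\tau=\iiint k(u,w,t)\,\mu_Q(\d u)\,\nu_Q(\d w)\,\sigma(\d t)+O\{\delta(\mu_Q)^2\},
\]
where
\[
k(u,w,t)=\Phi(u,w)\Psi_Q'\{V(r)\}\big\{\ind(\|t-u\|\le\|u-w\|)-\ind(\|t-w\|\le\|u-w\|)\big\}.
\]
By \eqref{eq:Psi}, the factor $\Phi(u,w)\Psi_Q'\{V(r)\}$ is bounded by $C$ and is $C$-Lipschitz. As a function of any one variable, each indicator is that of a convex set or of the complement of a ball. So $k/C$ is elementary in each variable. Now write
\[
\mu_Q\otimes\nu_Q=\lambda\otimes\lambda+\sigma\otimes\nu_Q+\lambda\otimes(\nu_Q-\lambda).
\]
The first term contributes zero, because $k(w,u,t)=-k(u,w,t)$. Lemma~\ref{lem:bil}(ii), applied for each fixed $w$, bounds the second contribution by $C\delta(\mu_Q)^2$. Applied for each fixed $u$, it bounds the third by $C\delta(\nu_Q)\delta(\mu_Q)$. This proves \eqref{eq:cube}.

\smallskip{\bf Step V: Summation.}
Let $\beta$ be either $\mu$ or Lebesgue measure on $\R^d$, so that $\beta_Q$ is $\mu_Q$ or $\lambda$. Let $\mathcal P$ be the grid of top cubes, and put
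\[
E_j=\sum_{Q\in\mathcal P}\nu(Q)D_j(\nu_Q\|\beta_Q),\qquad E_\infty=\sum_{Q\in\mathcal P}\nu(Q)D(\nu_Q\|\beta_Q).
\]
Then $0=E_0\le E_1\le\dots\le E_\infty$. If $\beta=\mu$, then $E_\infty\le D(\nu\|\mu)\le\log4$. If $\beta$ is Lebesgue measure, then Gibbs' inequality, Cauchy--Schwarz and \eqref{eq:log} give
\[
E_\infty=\int\log\frac{l^dg(w)f(w)}{\nu\{\mathcal P(w)\}}\,\nu(\d w)\le C+\int\log^+f\,\d\nu+\int\log\frac1{\mu\{\mathcal P(w)\}}\,\nu(\d w)\le C\Lambda .
\]
By the chain rule, the sum of $\nu(Q)D_i(\nu_Q\|\beta_Q)$ over the cubes of generation $j$ equals $E_{j+i}-E_j$. Summing over $j$ yields
\[
\sum_{Q\in\mathcal D}\nu(Q)\big\{D_i(\nu_Q\|\lambda)+D_i(\nu_Q\|\mu_Q)\big\}\le Ci\Lambda,\qquad i\ge1 .
\]
Finally, $H_i^2(\nu_Q,\lambda)\le D_i(\nu_Q\|\lambda)$, and the triangle inequality gives $H_i^2(\mu_Q,\lambda)\le2D_i(\nu_Q\|\lambda)+2D_i(\nu_Q\|\mu_Q)$. As $\sum_ii2^{-i/4}<\infty$, the right sides of \eqref{eq:cube} add up to at most $C\Lambda$. This is \eqref{eq:goal}. Letting $L\to\infty$ proves the theorem.
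\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

We first remove the ranks. This is a version of the H\'ajek representation used by \citet{DGS20} and \citet{SDH24}; we need it uniformly in the law of the data. Define
\[
G_n(t)=\frac1n\sum_{i=1}^n\big\{\ind(Y_i\wedge Y_{M(i)}\ge t)-\ind(Y_i\wedge Y_{N(i)}\ge t)\big\},\qquad S_n=\int_0^1G_n(t)\,\d t .
\]
Then $A_n=n^{-1}\sum_kG_n(Y_k)$ and $S_n=n^{-1}\sum_i\{Y_i\wedge Y_{M(i)}-Y_i\wedge Y_{N(i)}\}$.

\begin{lemma}\label{lem:rank}
Let $n\ge4$, let $(W,Y)$ have a density, and let $Y$ be uniform on $[0,1]$. Then $A_n$, $\Gamma_n$, $S_n$ and $G_n(t)$ have variance at most $C/n$, and
\[
|\E(A_n-S_n)|\le\frac Cn,\qquad\E(A_n-S_n)^2\le\frac Cn\sup_t\{\E G_n(t)\}^2+\frac C{n^2},
\]
where $C$ depends only on $p$ and $q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}(i), deleting or replacing one observation changes at most $C$ edges of the two graphs. It changes every other rank by at most one. Each of the four statistics thus changes by at most $C/n$, and the Efron--Stein inequality \citep[Theorem~3.1]{BLM13} gives the variance bounds.

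Let $G^k$ and $G^{kl}$ be $G_n$ recomputed without observation $k$, and without observations $k$ and $l$, keeping the factor $1/n$. Put $\eta_k=G^k(Y_k)-\int_0^1G^k$ and $\eta_k^l=G^{kl}(Y_k)-\int_0^1G^{kl}$. Then $|A_n-S_n-n^{-1}\sum_k\eta_k|\le C/n$. Both $\eta_k$ and $\eta_k^l$ have mean zero given all observations other than $k$, and $\eta_k^l$ does not involve observation $l$. Therefore, for $k\ne l$,
\[
\E\eta_k\eta_l=\E(\eta_k-\eta_k^l)(\eta_l-\eta_l^k)=O(n^{-2}).
\]
Also $\E\eta_k^2\le\int_0^1\E G^k(t)^2\,\d t\le C\sup_t\{\E G_n(t)\}^2+C/n$. The two remaining claims follow.
\end{proof}

We shall also use that, for a fixed law of $(X,Y)$,
\begin{equation}\label{eq:den}
\Gamma_n\longrightarrow\int_0^1\E\,\Var\{\ind(Y\ge t)\mid X\}\,\d t\quad\text{almost surely}
\end{equation}
\citep[Theorem~9.1]{AC21}. The limit is positive when $(X,Y)$ has a density, and it equals $1/6$ when $X$ and $Y$ are independent.

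The next lemma replaces Le Cam's third lemma, which is not available when $a_n\to\infty$.

\begin{lemma}\label{lem:blind}
Let Assumptions~\ref{a:1} and~\ref{a:2}(ii) hold, and put $g(w)=\int_0^1(y-y^2/2)\dot\ell(w,y)\,\d y$. If $|a_n|\le\log^2n$ and $a_nb_n(g)\to0$, then $\limsup_n\pi_n(a_nn^{-1/2})\le\alpha$.
\end{lemma}

\begin{proof}
Write $\Delta_n=a_nn^{-1/2}$.

\smallskip{\bf Step I: Linearization.}
Under $q_0$, conditional independence makes
\[
\Pi k=k-\E_0(k\mid W)-\E_0(k\mid X,Y)+\E_0(k\mid X)
\]
the orthogonal projection onto the functions whose conditional means given $W$ and given $(X,Y)$ vanish. Differentiating $\E_\Delta k(X,Y)$ at zero for bounded $k$ shows that $\E_0(\dot\ell\mid X,Y)=0$. So $\Pi\dot\ell=\dot\ell$. Put $\ell_n=\Pi\{\dot\ell\,\ind(|\dot\ell|\le n^{1/8})\}$. Then
\[
|\ell_n|\le4n^{1/8},\qquad\E_0\ell_n^4\le C,\qquad\E_0(\ell_n-\dot\ell)^2\le Cn^{-1/4}.
\]
For large $n$, $\tilde q_n=q_0(1+\Delta_n\ell_n)$ is a density under which $W$ and $(X,Y)$ have the same laws as under $q_0$. Moreover,
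\[
\int\big(\sqrt{\tilde q_n}-\sqrt{q_{\Delta_n}}\big)^2\le C\big(\Delta_n^4+\Delta_n^2n^{-1/4}+|\Delta_n|^{2+\gamma}\big)=o(1/n).
\]
The total variation distance between the two product measures thus tends to zero. We may therefore assume that the data are drawn from $\tilde q_n$.

\smallskip{\bf Step II: Coupling with the null.}
By a maximal coupling given $W_i$, construct i.i.d.\ triples $(W_i,Y_i,Y_i')$ with $(W_i,Y_i)\sim\tilde q_n$, $(W_i,Y_i')\sim q_0$ and $\P(Y_i\ne Y_i')\le C|\Delta_n|$. A prime will mark statistics computed from the $Y_i'$.

Let $U=n(S_n-S_n')$, and let $U^k$ be the same sum recomputed without triple $k$. The edges removed or created by this deletion have their endpoints within graph distance two of $k$, in the undirected $2$-nearest neighbor graph of the $W_i$ or of the $X_i$. Both graphs have bounded degree. An edge contributes to $U$ or $U^k$ only if $Y_j\ne Y_j'$ at one of its endpoints. Hence $\sum_k(U-U^k)^2\le C\,\#\{j:Y_j\ne Y_j'\}$. The Efron--Stein inequality, in the form $\Var U\le\sum_k\E(U-U^k)^2$, gives
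\[
\Var(S_n-S_n')\le C|\Delta_n|/n=o(1/n).
\]

Define $g_n$ as $g$, with $\ell_n$ in place of $\dot\ell$. Since $\int_0^1(y\wedge t)\,\d t=y-y^2/2$, we have for $i\ne j$ that
\[
\E(Y_i\wedge Y_j\mid W_1,\dots,W_n)=\tfrac13+\Delta_n\{g_n(W_i)+g_n(W_j)\}+O(\Delta_n^2n^{1/4}).
\]
Now $\E\{g_n(W)\mid X\}=0$, and $N(1)$ depends only on the $X_i$. Thus $\E g_n(W_{N(1)})=0=\E g_n(W_1)$. Also $|b_n(g_n-g)|\le C\|g_n-g\|_1\le Cn^{-1/8}$. It follows that
\[
\sqrt n\,\E S_n=a_nb_n(g)+o(1)=o(1),\qquad\E S_n'=0 .
\]
So $\sqrt n(S_n-S_n')\to0$ in probability, and $\sqrt nS_n'$ is bounded in probability.

We have $\sup_t|\E G_n(t)|\le C|\Delta_n|n^{1/8}\to0$, and $\E G_n(t)=0$ under $q_0$. The simulated responses of the CRT are uniform and independent of everything else. Lemma~\ref{lem:rank} and \eqref{eq:den} now give
\begin{equation}\label{eq:three}
\sqrt n(\xi_n-\xi_n')=o_\P(1),\qquad\sqrt n(\xi_n^{(1)}-\xi_n')=6\sqrt n(S_n^{(1)}-S_n')+o_\P(1).
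\end{equation}

\smallskip{\bf Step III: Anticoncentration.}
Write $nS_n'=\sum_{i<j}e_{ij}(Y_i'\wedge Y_j')$. Here $e_{ij}$ is the number of edges between $i$ and $j$ in the nearest neighbor graph of the $W_i$, minus the number in that of the $X_i$. The second order terms of the Hoeffding decomposition are orthogonal to each other and to the first order terms. For the kernel $y\wedge y'$ each has variance $1/18-2/45=1/90$. Hence
\[
\Var(nS_n'\mid W_1,\dots,W_n)\ge\frac1{90}\sum_{i<j}e_{ij}^2 .
\]
Given all the $X_i$, the vectors $Z_1$ and $Z_{N(1)}$ are independent. For $\epsilon>0$, the expected fraction of indices $i$ that are joined to $N(i)$ in the graph of the $W_i$ is therefore at most
\[
\E\sup_z\P(\|Z-z\|\le\epsilon\mid X)+2\P(\|W_1-W_{M(1)}\|>\epsilon).
\]
This tends to zero when $n\to\infty$ and then $\epsilon\to0$, because $Z$ has a conditional density given $X$. For all other $i$, the pair $\{i,N(i)\}$ has a nonzero coefficient. So $\sum_{i<j}e_{ij}^2\ge n/4$ with probability tending to one.

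Given the $W_i$, $nS_n'$ is a sum of $n$ bounded centered terms with a dependency graph of bounded degree. For such a sum with variance $s^2$, the Kolmogorov distance to $N(0,s^2)$ is at most $Cn/s^3$ \citep[Theorem~2.7]{CS04}. Since $S_n^{(1)}$ and $S_n'$ are conditionally independent, we conclude that
\begin{equation}\label{eq:anti}
\limsup_n\P\big(\sqrt n|S_n^{(1)}-S_n'|\le\epsilon\big)\le C\epsilon\qquad\text{for all }\epsilon>0 .
\end{equation}

\smallskip{\bf Step IV: The $p$-value.}
By \eqref{eq:three} and \eqref{eq:anti}, the indicators $\ind(\xi_n^{(1)}\ge\xi_n)$ and $\ind(\xi_n^{(1)}\ge\xi_n')$ agree with probability tending to one. Using the same simulated responses for both $p$-values, we get $\E|p_{\rm CRT}-p_{\rm CRT}'|\to0$. By exchangeability, $\P(p'_{\rm CRT}\le t)\le t$ for all $t\ge0$. Thus $\P(p_{\rm CRT}\le\alpha)\le\alpha+\epsilon+o(1)$ for every $\epsilon>0$.
\end{proof}

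\begin{proof}[Proof of Theorem~\ref{thm:low}]
The function $g$ of Lemma~\ref{lem:blind} lies in $L^2(\mu)$. Put $t_n=|b_n(g)|+(\log n)^{-2}$. Then $t_n\to0$, and $\sum_nt_n/n<\infty$ by Theorem~\ref{thm:nn}. Choose $K_n\ge1$ tending to infinity so slowly that $K_nt_n\to0$ and $\sum_nK_nt_n/n<\infty$. Set $a_n^\circ=1/(K_nt_n)$. Every sequence with $|a_n|\le a_n^\circ$ satisfies $|a_n|\le\log^2n$ and $|a_nb_n(g)|\le1/K_n$. Apply Lemma~\ref{lem:blind} to a sequence that attains the supremum in the theorem to within $1/n$.
\end{proof}

\appendix
\section{Proofs for the constructions}

\noindent{\bf Additional notation.} A quantity is \emph{negligible} if it is $O(n^{-c})$ for some $c>0$. For admissible $v$, we write $\bar v(s)=\int_s^\infty v$. Define $r_n$ by $nV(r_n)=1$, and put $s_n=\log(1/r_n)=d^{-1}\log n+O(1)$. As before, $r=\|u-w\|$.

\subsection{Proof for Section~\ref{sec:nn}}

\begin{proof}[Proof of Proposition~\ref{prop:slab}]
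The function $\phi$ consists of sine waves of increasing frequency, placed side by side. At sample size $n$, the bias comes from the waves whose wavelength is comparable to $r_n$.

\smallskip{\bf Step I: Construction.}
Put
\[
\omega_k=e^{\sqrt k},\qquad v_k=\int_{\sqrt k}^{\sqrt{k+1}}v,\qquad\epsilon_k=\bar v(\sqrt k)^{1/4}.
\]
Then $\epsilon_k\downarrow0$ and $v_k/\epsilon_k^2\le2(\epsilon_k^2-\epsilon_{k+1}^2)$. Let $l_k$ be $v_k/\epsilon_k^2$ rounded up to a multiple of $2\pi/\omega_k$. Then $\sum_kl_k<\infty$, and $l_k\epsilon_k^2/v_k\to1$ because $v_k\ge ck^{-3/2}$. Choose $k_0$ with $\epsilon_{k_0}\le\epsilon$ and $\sum_{k\ge k_0}l_k\le1$. Place consecutive intervals $I_k=[z_k,z_k+l_k]$, $k\ge k_0$, in $[0,1]$, and let
\[
\phi(z)=\epsilon_k\sin\{\omega_k(z-z_k)\}\quad\text{on }I_k,\qquad\phi=0\quad\text{elsewhere}.
\]
This function is continuous and integrates to zero over each $I_k$. We abbreviate $\phi(w_*)$ to $\phi(w)$.

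Since $\{h(w)-h(u)\}f(u)f(w)=\phi(w)-\phi(u)$, symmetrizing \eqref{eq:law} gives
\begin{equation}\label{eq:sym}
b_n(h)=\frac12\iint\mathcal K_n(u,w)\{\phi(w)-\phi(u)\}\,\d u\,\d w,\qquad\mathcal K_n(u,w)=\kappa_n\{m(u,r)\}-\kappa_n\{m(w,r)\},
\end{equation}
where $u$ and $w$ range over the unit cube.

\smallskip{\bf Step II: Negligible pairs.}
As $f\ge1/2$, we have $|\mathcal K_n|\le Cn\exp(-cnr^d)$. So the integral of $|\mathcal K_n|$ over the pairs with $r>r_n\log n$ is negligible. So is its integral over the pairs with $u$ in a set of negligible volume.

Call $u$ \emph{regular} if $\ball(u,2r_n\log n)$ lies in the cube, and the range of the coordinate $w_*$ on this ball contains no endpoint of an interval $I_k$ with $k\le\log^2n$. The other points have volume $O(r_n\log^3n)$. A regular point has \emph{type $k$} if this range lies in $I_k$, where $k\le\log^2n$, and \emph{type $\infty$} if it meets none of these intervals.

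If $u$ has type $\infty$, the range meets only intervals with $\omega_k>n$, so $|\int_0^z\phi|\le1/n$ on it. Integrating along lines parallel to the $w_*$-axis gives $|m(u,r)-m(w,r)|\le Cr^{d-1}/n$ for $r\le r_n\log n$. Hence $|\mathcal K_n|\le Cnr^{d-1}\exp(-cnr^d)$. The integral of this over $w$ is $O(r_n^{d-1})$, which is negligible because $d\ge2$.

\smallskip{\bf Step III: One wave.}
Let $U$ and $U'$ be independent and uniform on the unit ball and the unit sphere, respectively. Put $\varphi(t)=\E\cos(tU_{[1]})$ and $\tilde\varphi(t)=\E\cos(tU'_{[1]})$. For $t>0$,
\begin{equation}\label{eq:cf}
|\varphi(t)|\le1\wedge(C/t),\qquad0\le1-\tilde\varphi(t)\le2\wedge t .
\end{equation}
Let $u$ have type $k$, and let $r\le r_n\log n$. Then
\begin{equation}\label{eq:mass}
m(u,r)=V(r)\{1+\varphi(\omega_kr)\phi(u)\},\qquad m(w,r)=V(r)\{1+\varphi(\omega_kr)\phi(w)\}.
\end{equation}
With $x=nV(r)\le\log^dn$, the mean value theorem gives
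\[
\mathcal K_n(u,w)=nx\big[e^{-x}+O\{(\epsilon_k+n^{-1/2})e^{-x/4}\}\big]\varphi(\omega_kr)\{\phi(w)-\phi(u)\}.
\]
Insert this in \eqref{eq:sym}. In the resulting expression, extend the sine wave periodically, and restore the large values of $r$ and the irregular $u$ with $u_*\in I_k$. The total cost over all $k$ is negligible. For fixed $w-u$, the integral of $\{\phi(w)-\phi(u)\}^2$ over $u$ is then $l_k\epsilon_k^2[1-\cos\{\omega_k(w_*-u_*)\}]$. In polar coordinates, $n\,\d w$ is $\d x$ times the uniform law of the direction. Using \eqref{eq:cf} and $\omega_kr_n=e^{\sqrt k-s_n}$, we obtain, up to a negligible term,
\begin{equation}\label{eq:bn}
b_n(h)=\frac12\sum_{k_0\le k\le\log^2n}l_k\epsilon_k^2\Big[\mathcal R\big(e^{\sqrt k-s_n}\big)+O\big\{(\epsilon_k+n^{-1/2})e^{-|\sqrt k-s_n|}\big\}\Big],
\end{equation}
where
\[
\mathcal R(t)=\int_0^\infty xe^{-x}\varphi(tx^{1/d})\{1-\tilde\varphi(tx^{1/d})\}\,\d x .
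\]
The function $\mathcal R$ is continuous, and $|\mathcal R(t)|\le C(t\wedge t^{-1})$.

\smallskip{\bf Step IV: Summing the waves.}
The right side of \eqref{eq:bn} can be written as $\int v(s)F_n(s)\,\d s$, with $F_n$ constant on each $[\sqrt k,\sqrt{k+1})$. Here $|F_n(s)|\le Ce^{-|s-s_n|}$, and $F_n(s_n+t)\to\mathcal R(e^t)/2$ for each $t$. The range $s<s_n/2$ is negligible. For $s\ge s_n/2$ and large $n$, admissibility gives $v(s)\le v(s_n)e^{|s-s_n|/2}$. It also gives $v(s_n+t)/v(s_n)\to1$ and $v(s_n)\ge c/\log^2n$. By dominated convergence,
\[
\frac{b_n(h)}{v(d^{-1}\log n)}\longrightarrow c_d:=\frac12\int_0^\infty\mathcal R(t)\frac{\d t}t=\frac12\int_0^\infty\{\varphi(t)-\varphi(t)\tilde\varphi(t)\}\frac{\d t}t .
\]

It remains to bound $c_d$ from below. For $a,b\ne0$, the integral $\int_0^T(\cos at-\cos bt)\,\d t/t$ converges to $\log|b/a|$ as $T\to\infty$, and it is bounded in absolute value by $2|\log|b/a||$. Since $\varphi\tilde\varphi$ is the characteristic function of $(U+U')_{[1]}$, dominated convergence and rotational invariance give
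\[
2c_d=\E\log|(U+U')_{[1]}|-\E\log|U_{[1]}|=\E\log\|U+U'\|-\E\log\|U\| .
\]
For $d\ge2$, the function $\log\|\cdot\|$ is subharmonic, so $\E\log\|U+U'\|\ge\E\log\|U'\|=0$. Finally, $\E\log\|U\|=-1/d$. Hence $c_d\ge1/(2d)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:reg}}

The following criterion will be used for all three examples.

\begin{lemma}\label{lem:pow}
Consider a family \eqref{eq:far} with $h$ continuous on the support of $\mu$, and put
\[
\beta_n=\frac{b_n(h)}{12}+\frac{b_n(\theta h)}{30}-\frac1{30}\E\big[\{\theta(X_{M(1)})-\theta(X_1)\}\{h(W_{M(1)})-h(W_1)\}\big].
\]
If $\sqrt n\Delta_n\beta_n\to\infty$ along a sequence of sample sizes, then $\pi_n(\Delta_n)\to1$ along that sequence.
\end{lemma}

\begin{proof}
Put $t_i=\theta(X_i)+\Delta h(W_i)$. Then $\P(Y_i\ge y\mid W_i)=(1-y)(1+t_iy)$, so for $i\ne j$,
\[
\E(Y_i\wedge Y_j\mid W_1,\dots,W_n)=\frac13+\frac{t_i+t_j}{12}+\frac{t_it_j}{30}.
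\]
The laws of $W$ and of $(X,Y)$ do not depend on $\Delta$, and hence neither does $\E(Y_1\wedge Y_{N(1)})$. Using $\E h=\E\theta h=0$, we find
\[
\E_\Delta S_n-\E_0S_n=\Delta\beta_n+\frac{\Delta^2}{30}\E\{h(W_1)h(W_{M(1)})\}.
\]
The last expectation tends to $\E h^2>0$, so the right side is at least $\Delta\beta_n$ for large $n$.

A simulated data set is an i.i.d.\ sample from $q_0$. The mean of $\Gamma_n$ is the same for the observed and the simulated data, and it has a positive limit by \eqref{eq:den}. Lemma~\ref{lem:rank} therefore gives
\[
\xi_n-\xi_n^{(1)}=\frac{\E_{\Delta_n}S_n-\E_0S_n}{\E\Gamma_n}+O_\P(n^{-1/2}).
\]
Thus $\E p_{\rm CRT}\le(1+B)^{-1}+\P(\xi_n^{(1)}\ge\xi_n)\to0$, and Markov's inequality finishes the proof.
\end{proof}

We also need a supply of admissible functions. For a finite nonzero measure $\rho$ on $[1,\infty)$, let
\begin{equation}\label{eq:mix}
v(s)=\int\frac{t}{(t+s)^2}\,\rho(\d t).
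\end{equation}
This function is decreasing, has integral $\rho[1,\infty)$, and satisfies $|v'(s)|\le2v(s)/(1+s)$ and $v(s)\ge v(0)(1+s)^{-2}$. So it is admissible. Moreover, $v(s)\le C/s$ and $\bar v(s)\ge\rho[s,\infty)/2$.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Given an admissible $v$, take $\phi$ from Proposition~\ref{prop:slab} with $w_*=z_{[1]}$. The family \eqref{eq:ex1} is \eqref{eq:far} with $\theta=0$, $f=1+\phi$ and $h=\phi/f$. Here $\E(h\mid X)=\int\phi=0$. By Lemma~\ref{lem:pow}, it suffices to choose $v$ with $a_nv(d^{-1}\log n)\to\infty$, along all $n$ in (i) and along a subsequence in (ii).

For (i), put $a(t)=a_{\lceil e^{dt}\rceil}$. This function is nondecreasing, and $\int_1^\infty\d t/a(t)<\infty$. Choose a positive nondecreasing $K(t)\to\infty$ such that $\rho(\d t)=K(t)\,\d t/a(t)$ is finite, and define $v$ by \eqref{eq:mix}. Restricting the integral to $[s/2,s]$ gives $a(s)v(s)\ge cK(s/2)\to\infty$. Since $a(d^{-1}\log n)=a_n$, this proves (i).

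For (ii), choose $n_j\uparrow\infty$ with $a_{n_j}\ge8^j$, and put
\[
v(s)=(1+s)^{-2}+\sum_{j\ge1}4^{-j}\exp\big(-|s-d^{-1}\log n_j|/j\big).
\]
This function is integrable. For each $J$, the first $J$ summands and their derivatives are $o\{(1+s)^{-2}\}$, and the other summands have logarithmic derivative at most $1/J$ in absolute value. So $v$ is admissible, and $a_{n_j}v(d^{-1}\log n_j)\ge2^j$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:irr}}

The tail of a probability measure $\rho$ can tend to zero arbitrarily slowly. So by \eqref{eq:mix} there is an admissible probability density $v$ such that, for $s\ge1$,
\begin{equation}\label{eq:slow}
v(s)\le C/s,\qquad\bar v(s)\ge cs^{-1/2},\qquad\text{and}\qquad a_n\bar v(2\log n)\to\infty .
\end{equation}
We use this $v$ in both parts. By Lemma~\ref{lem:pow}, it is enough to show that $\beta_n\ge c\,\bar v(2\log n)$ for large $n$. By \eqref{eq:slow}, errors of order $o\{(\log n)^{-1/2}\}$ can be ignored.

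\begin{proof}[Proof of Theorem~\ref{thm:irr}(i)]
Let $\log T$ have density $v$, and let the label $J$ be uniform on $\{-1,0,1\}$. Let $\varepsilon\in\R^d$ have a $C^\infty$ density supported in $\ball(0,10^{-3})$. Take these three variables independent. With $e$ denoting the first unit vector of $\R^p$ or of $\R^q$, put
\[
U=(e,2Je)+\varepsilon,\qquad W=\exp(T)\,U,\qquad h(W)=\ind(J=0)-\tfrac13,\qquad\theta=0 .
\]
The three labels correspond to disjoint closed subsets of the support, so $h$ is a continuous function of $W$ there. The label is independent of $X$, so $\E(h\mid X)=0$. Both $f$ and $fh$ are mixtures of dilations, by factors larger than one, of fixed smooth functions with compact support. They thus have bounded derivatives of all orders. We estimate
\[
12\beta_n=b_n(h)=\E\{\ind(J_{M(1)}=0)-\ind(J_1=0)\}
\]
by splitting according to the value of $T_1$. Put $t_n=n\log n$, and note that $T$ has density $v(\log t)/t$ on $[1,\infty)$.

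\smallskip\emph{The range $T_1\le n/\log^4n$.}
On $[T_1,T_1+0.1]$ the density of $T$ is at least $c\,n^{-1}\log^2n$. So, except with negligible probability, some $i\ne1$ has $J_i=J_1$ and $T_i$ in this interval. Then $\|W_i-W_1\|\le0.3\exp(T_1)$. Every point with a different label is at distance at least $0.8\exp(T_1)$ from $W_1$. Hence $J_{M(1)}=J_1$, and this range contributes a negligible amount.

\smallskip\emph{The range $n/\log^4n<T_1<t_n$.}
By \eqref{eq:slow}, its probability is $O(\log\log n/\log n)$.

\smallskip\emph{The range $T_1\ge t_n$.}
Call $i$ and $j$ \emph{compatible} if $J_iJ_j\ne-1$. We have $\langle U_i,U_j\rangle\in[1/2,6]$ for compatible indices, including $i=j$, and $\langle U_i,U_j\rangle<0$ otherwise. Let $j^*$ be the index with the largest $T_i$ among those $i$ that are compatible with $j$ and have $T_i<T_j$, if there is one. Call $i$ \emph{isolated} if $|T_k-T_i|>4$ for all $k\ne i$.

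We claim that $M(1)=1^*$ if $1^*$ exists and both $1$ and $1^*$ are isolated. Indeed,
\[
\|W_i-W_1\|^2-\|W_1\|^2=\exp(T_1+T_i)\big\{\exp(T_i-T_1)\|U_i\|^2-2\langle U_i,U_1\rangle\big\}.
\]
The expression in braces is positive if $i$ is incompatible with $1$ or if $T_i>T_1+4$. It lies in $[-12,-1/2]$ if $i$ is compatible with $1$ and $T_i<T_1-4$. Since $\exp(4)>24$, the minimum over $i\ne1$ is attained at $1^*$.

Next we count the indices $j$ with $T_j\ge t_n$ to which this claim may fail to apply. The density of $T$ is at most $C/t$. So the expected number of indices $i$ that have $T_i\ge t_n$ and are not isolated is at most $Cn^2/t_n=Cn/\log n$. Indices with equal labels are compatible. Therefore each $i$ equals $j^*$ for at most three indices $j$, and at most three indices $j$ with $T_j\ge t_n$ have no compatible $i$ with $T_i\in[t_n,T_j)$. By exchangeability,
\[
\P\{T_1\ge t_n,\text{ and $1^*$ does not exist or differs from }M(1)\}\le C/\log n .
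\]

Let $J^*=J_{1^*}$ if $1^*$ exists. Otherwise, draw $J^*$ uniformly from the labels compatible with $J_1$. Condition on $J_1$, on all the $T_i$, and on which indices are compatible with $1$. Then $J^*$ is uniform on the labels compatible with $J_1$. So $(J_1,J^*)$ is independent of $T_1$, and
\[
\P(J^*=0)-\P(J_1=0)=\tfrac13\cdot\tfrac13+\tfrac23\cdot\tfrac12-\tfrac13=\tfrac19 .
\]

Adding the three ranges gives $b_n(h)=\bar v(\log t_n)/9+O(\log\log n/\log n)$. As $\log t_n\le2\log n$, this is at least $c\,\bar v(2\log n)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}(ii)]
Build $\phi$ from $v$ as in the proof of Proposition~\ref{prop:slab}, with $\epsilon=1/2$ and $w_*=x_{[1]}$. Put $\psi(w)=2z_{[1]}-1$. Then \eqref{eq:ex3} is \eqref{eq:far} with
\[
f=1+\phi\psi,\qquad\theta=\phi,\qquad h=\psi/f .
\]
Here $X$ is uniform on $[0,1]^p$, $\E\theta=0$, $\E(h\mid X)=0$, and $1/2\le f\le3/2$. We show that the last term of $\beta_n$ dominates the other two.

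For a bounded function $g$, symmetrizing \eqref{eq:law} gives $|b_n(g)|\le C\sup|g|\iint|\mathcal K_n|$. We repeat Steps II and III of the proof of Proposition~\ref{prop:slab}, with $\psi$ frozen at its value at $u$. Freezing changes $m(u,r)$ and $m(w,r)$ by $O\{rV(r)\}$, which has a negligible effect on $\iint|\mathcal K_n|$. The pairs treated in Step II remain negligible. For $u$ of type $k$, formula \eqref{eq:mass} with $\psi(u)\phi$ in place of $\phi$, together with \eqref{eq:cf}, gives
\[
|m(u,r)-m(w,r)|\le CV(r)\big[\epsilon_k\{(\omega_kr)\wedge(\omega_kr)^{-1}\}+r\big].
\]
For $k\le\log^2n$ we have $l_k\epsilon_k\le Cv_k/\epsilon_k\le Cv_k\,\bar v(\log n)^{-1/4}$. Summing as in Step IV and using \eqref{eq:slow}, we obtain
\begin{align*}
|b_n(h)|+|b_n(\theta h)|&\le C\sum_{k_0\le k\le\log^2n}l_k\epsilon_ke^{-|\sqrt k-s_n|}+O(n^{-c})\\
&\le Cv(s_n)\,\bar v(\log n)^{-1/4}+O(n^{-c})=O\{(\log n)^{-7/8}\}.
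\end{align*}

For the last term of $\beta_n$, freezing $\psi$ at $u$ gives
\[
h(w)-h(u)=-\frac{\psi(u)^2\{\phi(w)-\phi(u)\}}{\{1+\phi(w)\psi(u)\}\{1+\phi(u)\psi(u)\}}+O(r).
\]
We have $\E\|W_1-W_{M(1)}\|=O(r_n)$. On pairs in the cube with $r\le r_n$, the law \eqref{eq:law} has density at least $cn$. Up to a negligible amount, the last term of $\beta_n$, including its minus sign, is therefore at least
\[
c\int_{u\text{ of type }\infty}\psi(u)^2\,\frac1{V(r_n)}\int_{\ball(u,r_n)}\{\phi(w)-\phi(u)\}^2\,\d w\,\d u .
\]
For $u$ of type $\infty$, the average of $\phi$ over $\ball(u,r_n)$ is $O\{1/(nr_n)\}$, which is negligible. By Jensen's inequality, the inner average is at least $\phi(u)^2$ minus a negligible amount. Up to another negligible amount, the display is then at least
\[
c\sum_{k>\log^2n}l_k\epsilon_k^2\ge c\sum_{k>\log^2n}v_k\ge c\,\bar v(2\log n).
\]
Hence $\beta_n\ge c\,\bar v(2\log n)$ for large $n$, as required.
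\end{proof}

\end{document}
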